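\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rs}{\mathrm{rs}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\CT}{C_{\mathrm{Th1}}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Prediction Gain of Coefficient-Informed
Random Projection in Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parzer, Filzmoser and Vana-G\"ur showed that least squares on sparsely
projected predictors has a smaller expected prediction error when the random
signs of the projection are replaced by the true regression coefficients. Their
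lower bound on the gain rests on asymptotic expansions for ratios of binomial
variables. We give a short, self-contained proof that needs no such
calculations. It treats the signal lost in the projection as additional noise
and obtains the expected size of this loss from the trace of a projection matrix.

The argument also strengthens the theorem. The gain always exceeds
$\lambda_p\|\beta\|^2$, where $\beta$ is the coefficient vector and $\lambda_p$
is the smallest eigenvalue of the predictor covariance. Our precise bound has no
remainder term and is attained for isotropic predictors.
\end{abstract}

\noindent\textbf{Keywords:} Dimension Reduction, High-Dimensional Linear
Regression, Prediction, Sparse Embedding

\section{Introduction}\label{sec:intro}

When a dataset has more variables than observations, one way to make least
squares applicable is to compress the variables first. We work with the linear
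model
\begin{align}\label{eqn:model}
  y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,
\end{align}
where $\beta\in\R^p$ is non-zero and $p>n$. The predictors $x_i$ are iid
$N(0,\Sigma)$ with $\Sigma$ positive definite. The errors $\varepsilon_i$ are
iid with mean zero and variance $\sigma^2$. They are independent of the
predictors and need not be normal.

Random projection replaces $x_i$ by $\Phi x_i$ for a random matrix
$\Phi\in\R^{m\times p}$ with few rows \citep[see, e.g.,][]{Maillard,Thanei}.
The sparse embedding of \citet{CW} does this by splitting the variables into $m$
random groups and summing each group with random signs. \citet{PFV} proposed to
use estimated regression coefficients in place of the signs. Their Theorem~1
supports this proposal with a lower bound on the gain in expected prediction
error when the true coefficients are used. Its proof, the only one we are aware
of, estimates the first two moments of every coordinate of the projection of
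$\beta$ onto the row span of $\Phi$. This requires inverse binomial moments from
\citet{CribariNeto}, a further lemma on ratios of binomial variables proved by
integral representations and an asymptotic expansion, and separate cases for
active and inactive variables.

In this paper, we deduce the theorem from two exact identities, each proved in a
few lines. The first says that the prediction error depends on an $m$-dimensional
projection only through the distance from $\beta$ to its row span, measured in the
metric of $\Sigma$. The second says that random signs retain on average the
fraction $m/p$ of $\|\beta\|^2$. The distribution of the group sizes is never
needed.

Neither identity is new. The first is the risk formula of \citet{BF}, who worked
with normal errors. The second is an instance of a familiar symmetry and trace
argument. \citet{Thanei} use it for Gaussian projections, and
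\citet[Corollary~4.2]{Yang} states it for random subspaces whose law is invariant
under sign changes and permutations. For sparse embeddings and isotropic
predictors, the corresponding population loss is given by
\citet[Proposition~4.7]{Mazumder}. The closest argument to ours is that of
\citet[Corollary~1]{BHX}, who average the Breiman--Freedman formula over a random
subset of isotropic predictors. Our contribution is to observe that this route
proves the theorem of \citet{PFV} for every $\Sigma$, with a larger bound.

Section~\ref{sec:method} defines the projections and states the result, and
Section~\ref{sec:conclusion} summarizes. Appendix~\ref{sec:AppA} contains the
complete proof, including proofs of both identities.

\section{Methods}\label{sec:method}

We describe the two projections in Section~\ref{sec:RP} and compare their
prediction errors in Section~\ref{sec:gain}.

Throughout, $[p]=\{1,\dots,p\}$, $\|\cdot\|$ is the Euclidean norm and
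$\lambda_p>0$ is the smallest eigenvalue of $\Sigma$. The matrix
$X\in\R^{n\times p}$ has rows $x_i'$, and $y=(y_1,\dots,y_n)'$. Variable $j$ is
\emph{active} if $\beta_j\neq0$. We write $a$ for the number of active variables
and $\tau=\min_{j:\beta_j\neq0}|\beta_j|$, so that $a\tau^2\le\|\beta\|^2$.

\subsection{Random Projection}\label{sec:RP}

The following projections are those of \citet{PFV}. They are drawn independently
of all observations.

\begin{definition}\label{def:RP}
Let $h:[p]\to[m]$ have iid uniform values, conditioned on $h$ being onto. Let
$B\in\R^{m\times p}$ have $B_{kj}=1$ if $h(j)=k$ and $B_{kj}=0$ otherwise.
\begin{itemize}
  \item The \emph{random sign projection} is $\Phi_\rs=BD_\rs$, where $D_\rs$ is
  diagonal with iid uniform signs $d_1,\dots,d_p$, independent of $h$.
  \item The \emph{proportional projection} is $\Phi_\pt=BD_\pt$, where $D_\pt$ is
  diagonal with entries $c\beta_j$ for a constant $c>0$. As an exception, in each
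  group $h^{-1}(k)$ without an active variable, the entry with the smallest index
  is set to $\pm c\tau$ with a random sign.
\end{itemize}
\end{definition}

Both matrices have rank $m$, since their rows are non-zero and have disjoint
supports. The conditioning expresses the assumption $\operatorname{rank}(B)=m$ of
\citet{PFV}. They also mention the alternative of leaving $h$ unconditioned and
discarding the empty groups, which we cover as well.

\subsection{Gain in Expected Prediction Error}\label{sec:gain}

Let $(\tilde y,\tilde x)$ be a new, independent observation from
\eqref{eqn:model}. Least squares after projection by $\Phi$ predicts $\tilde y$ by
\begin{align}\label{eqn:pred}
  \hat y_\Phi=(\Phi\tilde x)'(Z'Z)^{-1}Z'y,\qquad Z=X\Phi'.
\end{align}
The gain, averaged over the observations and the projections, is
\begin{align*}
  \Delta=\E[(\tilde y-\hat y_{\Phi_\rs})^2]-\E[(\tilde y-\hat y_{\Phi_\pt})^2].
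\end{align*}
Theorem~1 of \citet{PFV} states that $\Delta\ge\CT>0$ for $m<n-1$, where
\begin{align}\label{eqn:C}
  \CT=\lambda_p\|\beta\|^2\Bigl(1-\frac{2m}{p}\Bigr)
  +\lambda_p\,a\tau^2\,\frac{m}{p-1}\Bigl(1-\frac{m+1}{p-1}+R\Bigr)
\end{align}
and $R=\mathcal{O}(p^{-2})$ is an unspecified remainder from an expansion in $p$.
We prove the following stronger statement.

\begin{theorem}\label{theorem:1}
In model \eqref{eqn:model}, let $1\le m<n-1$ and $p>n$. Then
\begin{align}\label{eqn:main}
  \Delta\;\ge\;\frac{n-1}{n-m-1}\Bigl(1-\frac mp\Bigr)\lambda_p\|\beta\|^2
  \;>\;\lambda_p\|\beta\|^2\;>\;0,
\end{align}
and the first inequality is an equality if $\Sigma=\lambda_pI_p$. Moreover,
$\lambda_p\|\beta\|^2\ge\CT$, and hence $\Delta>\CT$, for every $R\le1$. The bound
$\Delta>\lambda_p\|\beta\|^2$ also holds if $h$ is unconditioned and empty groups
are discarded.
\end{theorem}

We prove this in Appendix~\ref{sec:AppA}.

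\begin{remark}\label{rem:Th1}\leavevmode
\begin{itemize}
  \item The original bound thus holds with $R=0$ for all admissible $m,n,p$, and
  with any $R=\mathcal{O}(p^{-2})$ once $p$ is large. Nothing is lost for small $p$
  either. In \citet{PFV}, $\CT$ arises as a lower estimate of $\lambda_p$ times the
  expected squared distance from $\beta$ to a subspace, and that quantity never
  exceeds $\lambda_p\|\beta\|^2$.
  \item The constant $\CT$ itself is positive if $p\ge2m$ and $R>-1/(p-1)$, and so
  for all large $p$ when $m$ is fixed. Indeed, the first term in \eqref{eqn:C} is
  then non-negative, and the second is positive because $m+1\le p-2$. Some such
  restriction is implicit in the original statement: for $n=p-1$, $m=p-3$ and
  $R\to0$, the ratio $\CT/(\lambda_p\|\beta\|^2)$ tends to $-1$ as $p\to\infty$. By
  \eqref{eqn:main}, the gain $\Delta$ is positive without this restriction.
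\end{itemize}
\end{remark}

\begin{example}
\citet{PFV} illustrate their bound with $n=200$, $p=2000$ and $m=a=100$. For $R=0$,
\eqref{eqn:C} is then below $0.95\,\lambda_p\|\beta\|^2$, whereas \eqref{eqn:main}
gives $\Delta>1.9\,\lambda_p\|\beta\|^2$.
\end{example}

\section{Summary and Conclusions}\label{sec:conclusion}

The theorem of \citet{PFV} has a simple explanation. Signal outside the row span of
the projection acts on least squares exactly like noise. The proportional projection
leaves no such signal, while random signs leave the fraction $1-m/p$ of
$\|\beta\|^2$ on average. This yields the best possible lower bound on the gain in
terms of $m$, $n$, $p$, $\lambda_p$ and $\|\beta\|$.

Like the original theorem, the result concerns the true coefficients. It does not
cover coefficients estimated from the same sample, because the projection then
depends on the observations.

\begin{thebibliography}{9}

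\bibitem[Belkin et~al.(2020)]{BHX}
M.~Belkin, D.~Hsu and J.~Xu.
Two models of double descent for weak features.
\emph{SIAM Journal on Mathematics of Data Science}, 2(4):1167--1180, 2020.
arXiv:1903.07571.

\bibitem[Breiman and Freedman(1983)]{BF}
L.~Breiman and D.~Freedman.
How many variables should be entered in a regression equation?
\emph{Journal of the American Statistical Association}, 78(381):131--136, 1983.

\bibitem[Clarkson and Woodruff(2013)]{CW}
K.~L. Clarkson and D.~P. Woodruff.
Low rank approximation and regression in input sparsity time.
In \emph{Proceedings of the 45th ACM Symposium on Theory of Computing},
81--90, 2013.

\bibitem[Cribari-Neto et~al.(2000)]{CribariNeto}
F.~Cribari-Neto, N.~L. Garcia and K.~L.~P. Vasconcellos.
A note on inverse moments of binomial variates.
\emph{Brazilian Review of Econometrics}, 20(2):269--277, 2000.

\bibitem[Maillard and Munos(2009)]{Maillard}
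O.-A. Maillard and R.~Munos.
Compressed least-squares regression.
In \emph{Advances in Neural Information Processing Systems 22}, 2009.

\bibitem[Mazumder(2026)]{Mazumder}
A.~Mazumder.
Response-guided screening and sketching for regression on CP-structured tensor
covariates. arXiv:2612.08028, 2026.

\bibitem[Parzer et~al.(2024)]{PFV}
R.~Parzer, P.~Filzmoser and L.~Vana-G\"ur.
Sparse data-driven random projection in regression for high-dimensional data.
arXiv:2312.00130, version dated March 7, 2024, to which all our comparisons refer.
Later published in \emph{Journal of Data Science, Statistics, and Visualisation},
5(5), 2025.

\bibitem[Thanei et~al.(2017)]{Thanei}
G.-A. Thanei, C.~Heinze and N.~Meinshausen.
Random projections for large-scale regression. arXiv:1701.05325, 2017.

\bibitem[Yang(2026)]{Yang}
Y.~Yang.
When do sketches achieve Gaussian accuracy in randomized SVD? A geometric
perspective. arXiv:2611.40805, 2026.

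\end{thebibliography}

\appendix

\section{Lemmas and Proof of Theorem~\ref{theorem:1}}\label{sec:AppA}

Lemmas~\ref{lemma:risk} and~\ref{lemma:trace} are the two identities discussed in
Section~\ref{sec:intro}. For $\Phi\in\R^{m\times p}$, we measure the lost signal by
\begin{align}\label{eqn:delta}
  \delta(\Phi)=\min_{\gamma\in\R^m}(\beta-\Phi'\gamma)'\Sigma(\beta-\Phi'\gamma).
\end{align}

\begin{lemma}\label{lemma:risk}
For a fixed $\Phi\in\R^{m\times p}$ of rank $m<n-1$,
\begin{align*}
  \E[(\tilde y-\hat y_\Phi)^2]=\frac{n-1}{n-m-1}\bigl(\sigma^2+\delta(\Phi)\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Multiplying $\Phi$ from the left by an invertible matrix changes neither
\eqref{eqn:pred} nor \eqref{eqn:delta}, so we may assume $\Phi\Sigma\Phi'=I_m$. Then
$Z$ and $\tilde z=\Phi\tilde x$ have iid $N(0,1)$ entries.

The minimizer $\gamma$ in \eqref{eqn:delta} satisfies
$\Phi\Sigma(\beta-\Phi'\gamma)=0$. Thus $x_i'(\beta-\Phi'\gamma)$ is uncorrelated
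with $\Phi x_i$ and, by normality, independent of it. Absorbing this term into the
error gives $y=Z\gamma+\eta$ and $\tilde y=\tilde z'\gamma+\tilde\eta$, where
$\eta_1,\dots,\eta_n,\tilde\eta$ are iid, independent of $(Z,\tilde z)$, with mean
zero and variance $\sigma^2+\delta(\Phi)$. Hence
$\tilde y-\hat y_\Phi=\tilde\eta-\tilde z'(Z'Z)^{-1}Z'\eta$, and
\begin{align*}
  \E[(\tilde y-\hat y_\Phi)^2]
  =\bigl(\sigma^2+\delta(\Phi)\bigr)\bigl(1+\E[\tr((Z'Z)^{-1})]\bigr).
\end{align*}
The $k$-th diagonal entry of $(Z'Z)^{-1}$ is the reciprocal of the residual sum of
squares of column $k$ of $Z$ regressed on the other $m-1$ columns. This sum of
squares is $\chi^2_{n-m+1}$, so its reciprocal has mean $1/(n-m-1)$. The last factor
is therefore $1+m/(n-m-1)=(n-1)/(n-m-1)$.
\end{proof}

\begin{lemma}\label{lemma:trace}
The random sign projection satisfies
\begin{align*}
  \E\Bigl[\min_{\gamma\in\R^m}\|\beta-\Phi_\rs'\gamma\|^2\Bigr]
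  =\Bigl(1-\frac mp\Bigr)\|\beta\|^2.
\end{align*}
\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projection onto the row span of $B$. Since
$\|\beta-\Phi_\rs'\gamma\|=\|D_\rs\beta-B'\gamma\|$, the minimum equals
\begin{align*}
  \|\beta\|^2-\sum_{j,l=1}^p d_jd_l\,\beta_j\beta_l\,Q_{jl}.
\end{align*}
The signs are independent of each other and of $Q$, so the terms with $j\neq l$ have
mean zero. Permuting the columns of $B$ preserves its law and permutes the diagonal
of $Q$. All $Q_{jj}$ therefore have the same mean, which is $m/p$ because
$\tr Q=m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:1}]
Set $\gamma_k=1/c$ if the group $h^{-1}(k)$ contains an active variable, and
$\gamma_k=0$ otherwise. Then $\Phi_\pt'\gamma=\beta$, so $\delta(\Phi_\pt)=0$. We
apply Lemma~\ref{lemma:risk} conditionally on each projection, and then
$v'\Sigma v\ge\lambda_p\|v\|^2$ and Lemma~\ref{lemma:trace}, to get
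\begin{align*}
  \Delta=\frac{n-1}{n-m-1}\,\E[\delta(\Phi_\rs)]
  \;\ge\;\frac{1-m/p}{1-m/(n-1)}\,\lambda_p\|\beta\|^2,
\end{align*}
with equality if $\Sigma=\lambda_pI_p$. The last fraction exceeds one because
$p>n-1$. This proves \eqref{eqn:main}.

For $R\le1$, the last bracket in \eqref{eqn:C} is at most $2-2/p=2(p-1)/p$. As
$a\tau^2\le\|\beta\|^2$, the second term of $\CT$ is at most
$\lambda_p\|\beta\|^2\cdot 2m/p$, and so $\CT\le\lambda_p\|\beta\|^2$.

Finally, suppose that $h$ is unconditioned and empty groups are discarded. Given its
image, $h$ is a uniform map onto that image, which is Definition~\ref{def:RP} with
some dimension between $1$ and $m$. By \eqref{eqn:main}, the conditional gain
exceeds $\lambda_p\|\beta\|^2$ for every image, and hence so does $\Delta$.
\end{proof}

\end{document}
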